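# A nearly linear time approximation scheme for potential losses in network games with bounded strategies, with applications to the key player problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider linear-quadratic network games with strategic complements and bounded strategies, under the usual spectral condition and with polynomially bounded data. When bounds are active the intercentrality formula fails, and key players have been found by solving one game for each removed player. We give a randomized algorithm that approximates within a factor $1\pm\varepsilon$ the losses of potential caused by all $n$ removals. Its total time is $\tilde O(m)\,\varepsilon^{-O(1)}$, where $m$ is the size of the network.

Under a common shock with bounded density and positive loadings, this yields approximations of all expected losses of aggregate activity, and hence an approximate key player. The time is nearly linear in $m$ and polynomial in $1/\varepsilon$, in the density bound, and in the ratio $B$ of the largest incentive to the smallest loading. If the shock scales all abilities and its density is also bounded below, $B$ can be replaced by the ratio of the extreme loadings. Under the Orthogonal Vectors hypothesis, neither the dependence on $1/\varepsilon$ nor, in general, that on $B$ can be made subpolynomial. We also treat games without shocks and with bounded incentive ratios.

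**KEYWORDS**

Network games; key player; obstacle problem; effective resistance; fine-grained complexity

## 1. Introduction

A key player of a network game is one whose removal causes the largest fall in aggregate equilibrium activity. Ballester et al. [3] introduced this notion, which has become a standard tool in the study of delinquent networks [4, 16]. With unbounded strategies, their intercentrality formula gives the effects of all $n$ removals from one equilibrium and the diagonal of one inverse matrix. Both can be approximated in nearly linear time [1, 20, 21].

The formula fails when strategies are bounded, as in [5, 19]. A player at her upper bound absorbs the losses of her neighbors until her slack is exhausted, so each removal produces its own active set. Sensitivity formulas for constrained equilibria [18] describe only small perturbations. Passacantando and Raciti [19], who also add a random shock to the model, therefore solve a new game for each player and each scenario. They compute equilibria for 10,000 players, but key players only for 1,000. Even with the nearly linear time solver of Chen, Peng and Wang [9], enumeration costs $\tilde O(nm)$ per scenario. To our knowledge, no subquadratic approximation scheme was known for general sparse networks.

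In this paper we show that enumeration can be avoided. Throughout, we assume the spectral condition of [19] and polynomially bounded data. The distance from criticality may be any fixed inverse power of $n$.

Our main result (Theorem 3.2 and Corollary 3.3) approximates all $n$ losses of potential within $1\pm\varepsilon$ in time $\tilde O(m)\varepsilon^{-O(1)}$. It extends the Spielman–Srivastava computation of effective resistances to ground [20] from linear systems to obstacle problems, such as those of flow diffusion [9, 12]. We also give an explicit intercentrality formula for these losses, accurate within a factor 2 (Theorem 2.3).

We then turn to aggregate activity. Theorem 4.1 gives an approximation scheme for the stochastic key player of [19] when the shock has bounded density and positive loadings. Its time is nearly linear in $m$, with a polynomial factor in the size of the incentives relative to the shock. That factor is not needed if the shock scales all abilities and has a density bounded below. Theorem 4.2 covers games without shocks, with a non-polynomial dependence on the accuracy and the incentive ratio. Theorem 5.1 gives conditional quadratic lower bounds for the exact key player, and for approximating all aggregate losses with unrestricted incentives. These are complexity results: the exponents are large and we make no claim about practical speed.

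The main new ingredient is Lemma 3.1. It orders the nodes so that every row of a suitably normalized inverse Laplacian is uniformly close to a step function with polylogarithmically many pieces. One fixed-point iteration on step functions then solves all the removal problems together. Orderings with few crossings go back to Chazelle and Welzl [8], and were applied to graphs of bounded VC-dimension in [10]. Our lemma needs no assumption on the graph, and its proof is related to the spectral thinness of random trees [14]. The numerical tools are known and are listed in Section 3.1.

Section 2 presents the model and the intercentrality formula. Section 3 contains the algorithm and its analysis. Section 4 treats the key player problem, and Section 5 proves the lower bounds.

## 2. Network games with bounded strategies

### 2.1. Basic notation and game formulation

Let $G$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$, and let $m$ be the number of its nodes and arcs. Player $i$ chooses $x_i\in[0,L_i]$ and receives
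$$\alpha_ix_i-\tfrac12x_i^2+\phi x_i(Gx)_i,\qquad \alpha_i,\phi>0.$$
We assume $\phi\rho(G)<1$, where $\rho$ denotes the spectral radius. Then $M=I-\phi G$ is positive definite and $M^{-1}\ge0$.

Inequalities, minima, positive parts, products $\circ$ and quotients of vectors are componentwise. The unique Nash equilibrium $a$ maximizes the potential
$$P(x)=\alpha^\top x-\tfrac12x^\top Mx$$
on $[0,L]$ (see [19]). It is positive, and it is the fixed point of the monotone Euclidean contraction $x\mapsto\min\{L,\alpha+\phi Gx\}$. The *incentives* and the *slacks* are
$$s=\alpha+\phi Ga,\qquad \lambda=s-a=\alpha-Ma=(s-L)_+ .$$

Let $a^k$ be the equilibrium without player $k$, with $a^k_k=0$. Define
$$y^k=a-a^k,\qquad \Delta_k=\mathbf 1^\top y^k,\qquad D_k=P(a)-P(a^k).$$
We call $\Delta_k$ the *aggregate loss* and $D_k$ the *potential loss*. Player $k$ is a *$\theta$-key player* if $\Delta_k\ge\theta\max_j\Delta_j$. With random data, expectations replace the losses in this definition. The case $\theta=1$ is the key player of [3, 19].

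We count arithmetic operations. The data are *polynomially bounded*: $\phi$, $1-\phi\rho(G)$, $\alpha_i$ and $L_i$ lie between $n^{-O(1)}$ and $n^{O(1)}$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-b}$, for any prescribed constant $b$. By adding isolated nodes, we may assume that every accuracy parameter is at least $1/n$.

### 2.2. Removal as an obstacle problem

Put $J(y)=\frac12y^\top My+\lambda^\top y$, so that $P(a)-P(a-y)=J(y)$. For $t\ge0$, let $Y_k(t,\lambda)$ minimize $J$ subject to $y\ge0$ and $y_k=t$. It is the unique solution of
$$y_k=t,\qquad y_i=\big(\phi(Gy)_i-\lambda_i\big)_+\quad(i\ne k).\tag{1}$$
This is again a fixed-point equation for a monotone contraction. Hence $Y_k$ is nondecreasing in $t$ and nonincreasing in $\lambda$.

**Lemma 2.1.**

(a) *We have $y^k=Y_k(a_k,\lambda)$. In particular, $0\le y^k\le a$, $\Delta_k\ge a_k$, and*
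$$\tfrac12(1-\phi\rho(G))a_k^2\le D_k=\min\{J(y):y\ge0,\ y_k=a_k\}\le a_ks_k.\tag{2}$$

(b) *As a function of $\alpha$, $D_k$ is continuously differentiable with gradient $y^k$.*

(c) *If $\alpha\le\alpha'\le\theta\alpha$, then $a\le a'\le\theta a$ and $\lambda\le\lambda'$.*

**Proof.** (a) Let $y=Y_k(a_k,\lambda)$. Considering separately the cases $\lambda_i=0$ and $a_i=L_i$, we find for $i\neq k$
$$\min\{L_i,\ a_i+\lambda_i-\phi(Gy)_i\}=a_i-y_i .$$
Thus $a-y$ solves the equilibrium equations without $k$. The lower bound in (2) follows from $M\succeq(1-\phi\rho(G))I$. The upper bound follows by testing $y=a_ke_k$.

(b) Apply the envelope theorem to the two maxima defining $D_k$. Their maximizers are unique and continuous in $\alpha$.

(c) The best-response map for $\alpha'$ sends $[a,\theta a]$ into itself, so $a'$ lies in this interval. Then $s\le s'$, and hence $\lambda\le\lambda'$. □

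The next lemma shows that a small increase in the abilities cannot increase an aggregate loss by much.

**Lemma 2.2.** *We have $\alpha^\top y^k\le2D_k$. Moreover, if $\alpha\le\alpha'\le(1+\delta)\alpha$, then*
$$\Delta_k(\alpha')\le\Delta_k(\alpha)+\frac{2\delta\,D_k(\alpha')}{\min_i\alpha_i}.\tag{3}$$

**Proof.** Let $0\le t\le a_k$, $y=y^k$ and $w=y-Y_k(t,\lambda)$. Then $0\le w\le y$, and (1) gives $(Mw)_i\le0$ for $i\ne k$. Since $a^k\ge0$ and $a_k^k=0$, we get $w^\top Ma^k\le0$.

Now $Ma^k=\alpha-(My+\lambda)$, and $(My+\lambda)_i=0$ whenever $i\neq k$ and $y_i>0$. With $\sigma=(My+\lambda)_k$, it follows that
$$\alpha^\top w\le\sigma(a_k-t),\qquad \sigma a_k=y^\top(My+\lambda)\le2D_k .$$
Therefore
$$\alpha^\top\big(y^k-Y_k(t,\lambda)\big)\le2D_k\,(1-t/a_k).\tag{4}$$
The choice $t=0$ proves the first claim. For the second, apply (4) to the game with abilities $\alpha'$ and with $t=a_k$. By Lemma 2.1(c), $1-a_k/a_k'\le\delta$ and $Y_k(a_k,\lambda')\le Y_k(a_k,\lambda)$, which gives (3). □

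### 2.3. An intercentrality formula

**Theorem 2.3.** *Let $\widehat M=M+2\operatorname{diag}(\lambda/a)$ and $\mathcal I_k=a_k^2/(\widehat M^{-1})_{kk}$. Then $\mathcal I_k/2\le D_k\le\mathcal I_k$ for every $k$.*

**Proof.** Write $y=a\circ u$ and
$$\mathcal E(u)=\phi\sum_{i<j}G_{ij}a_ia_j(u_i-u_j)^2+\sum_ia_i\alpha_iu_i^2 .$$
From $Ma=\alpha-\lambda$ we obtain
$$y^\top\widehat My=\mathcal E(u)+\sum_ia_i\lambda_iu_i^2,\qquad 2J(y)=\mathcal E(u)+\sum_ia_i\lambda_i(2u_i-u_i^2).$$
The minimum of the first expression subject to $u_k=1$ is $\mathcal I_k$. By truncation, it is attained at some $z\in[0,1]^n$. Since $2u-u^2\ge u^2$ on $[0,1]$ and $0\le y^k\le a$, we have $2D_k\ge\mathcal I_k$.

For the other inequality, define $\psi(x)=1-\sqrt{1-2x^2}$ on $[0,\frac12]$ and $\psi(x)=1-\sqrt2(1-x)$ on $[\frac12,1]$. This function is $\sqrt2$-Lipschitz, fixes $0$ and $1$, and satisfies $2\psi(x)-\psi(x)^2\le2x^2$. Hence $2D_k\le2J(a\circ\psi(z))\le2\mathcal I_k$. □

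When $\lambda=0$ and $\alpha=\mathbf 1$, the number $\mathcal I_k$ is the intercentrality of [3].

## 3. An approximation scheme with nearly linear running time

A *grounded Laplacian* is a symmetric matrix $H$ with nonpositive off-diagonal entries and positive row sums $\mu=H\mathbf 1$. It describes a network on $\{0,\dots,n\}$, with conductance $-H_{ij}$ between $i$ and $j$ and conductance $\mu_i$ between $i$ and $0$. We have $H^{-1}\ge0$ and
$$u^\top Hu=\sum_{i<j}(-H_{ij})(u_i-u_j)^2+\sum_i\mu_iu_i^2 .$$
This form does not increase when a 1-Lipschitz function vanishing at $0$ is applied to each component of $u$.

In this section, $m$ is the number of nonzero entries of the matrix. The absolute values of these entries and the row sums are assumed polynomially bounded above and below.

### 3.1. Known tools

The following algorithms succeed with high probability. Here $\zeta$ is any fixed inverse power of $n$.

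- **(T1)** In time $\tilde O(m)$ one can construct a symmetric linear operator $Z$ with $(1-\zeta)H^{-1}\preceq Z\preceq(1+\zeta)H^{-1}$, which can be applied in time $\tilde O(m)$ [21]. All diagonal entries of $H^{-1}$ can be approximated within $1\pm\varepsilon$ in time $\tilde O(m/\varepsilon^2)$ [20].
- **(T2)** Given a set $S$, let $H_S=((H^{-1})_{SS})^{-1}$ be the Schur complement. In time $\tilde O(m)$ one can compute a network on $S\cup\{0\}$ whose Laplacian, with row and column $0$ deleted, is a matrix $\widetilde H$ with $\frac12H_S\preceq\widetilde H\preceq2H_S$ [11].
- **(T3)** In time $\tilde O(m)$ one can sample a spanning tree with probability proportional to the product of its conductances, up to total variation error $\zeta$ [2].
- **(T4)** For $0<\xi<1$ there is a random matrix $\Phi$ with $\tilde O(\xi^{-2})$ rows, constructible in time $\tilde O(n\xi^{-2})$, with the following property. For each fixed $d\in\mathbb R^n$, one can compute from $\Phi d$, in time $\tilde O(\xi^{-2})$, a vector $\hat d$ with $O(\xi^{-2})$ nonzero entries and $\|\hat d-d\|_\infty\le\xi\|d\|_2$ [7, 15].

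For a spanning tree, let $\omega(i)$ be the last node before $0$ on the path from $i$ to $0$. Under the exact distribution in (T3), Kirchhoff's theorem on currents [17, Chapter 4] gives
$$\Pr[\omega(i)=j]=(H^{-1})_{ij}\,\mu_j.\tag{5}$$

### 3.2. Ordering the nodes

A function on an ordered finite set has *$p$ pieces* if the set can be split into $p$ intervals on which the function is constant. We store such a function by its breakpoints and values.

**Lemma 3.1.** *Let $H$ be a grounded Laplacian and $\Gamma=H^{-1}$. Let $T$ be a set of nodes with $\Gamma_{kk}\le R$ for all $k\in T$, and let $0<\delta<1$. In time $\tilde O(m/\delta^2)$ one can compute, with high probability, an ordering of $T$ and functions $\hat g_1,\dots,\hat g_n$ on $T$, each with $O(\delta^{-2}\log^4n)$ pieces, such that*
$$|\hat g_i(k)-\Gamma_{ik}/R|\le\delta\qquad\text{for all }i\text{ and all }k\in T.$$

**Proof.** *An energy bound.* Let $S\subseteq T$ be nonempty, with complement $\bar S$ in $\{1,\dots,n\}$. We claim that each row vector $\Gamma_{iS}H_S$ is nonnegative with sum at most 1. For $i\in S$ it is a unit vector. The remaining rows form the matrix $-H_{\bar S\bar S}^{-1}H_{\bar SS}\ge0$, whose row sums are at most 1 because $H\mathbf 1\ge0$.

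Taking $S=\{k\}$ gives $0\le\Gamma_{ik}\le\Gamma_{kk}\le R$. For general $S$, the vector $f=\Gamma_{Si}$ therefore satisfies
$$f^\top H_Sf\le R.\tag{6}$$
This holds however large $\Gamma_{ii}$ is. By the Cauchy–Schwarz inequality, we also have $(H_S)_{kk}\ge1/\Gamma_{kk}\ge1/R$.

*A shallow tree.* Start with $S=T$, and repeat the following round until $S$ is empty. Compute $\widetilde H$ by (T2). Each $k\in S$ independently chooses a neighbor $\nu(k)\in S\cup\{0\}$ in this network, with probability proportional to the conductance. Each $k\in S$ also tosses a fair coin, while $0$ always shows heads. If $k$ shows tails and $\nu(k)$ shows heads, delete $k$ from $S$ and make $\nu(k)$ its parent.

Every node is deleted with probability at least $1/4$ in each round, so with high probability there are $O(\log n)$ rounds. A parent survives the round in which its child is deleted. We thus obtain a tree on $T\cup\{0\}$, rooted at $0$, of depth $O(\log n)$.

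Fix a round and a node $i$, and put $f=\Gamma_{Si}$ and $f_0=0$. The total conductance at $k$ is $\widetilde H_{kk}\ge1/(2R)$, and each arc has at most two endpoints in $S$. By (6),
$$\mathbb E\sum_{k\in S}(f_k-f_{\nu(k)})^2\le4R\,f^\top\widetilde Hf\le8R^2 .$$
The summands are independent and lie in $[0,R^2]$. By the Chernoff bound, with high probability the sum is $O(R^2\log n)$ for all $i$ and all rounds. Setting $\Gamma_{i0}=0$ and
$$d_i(k)=\big(\Gamma_{ik}-\Gamma_{i,\operatorname{parent}(k)}\big)/R,$$
we conclude that $\|d_i\|_2=O(\log n)$ for every $i$.

*Recovering the rows.* We have $d_i=E\Gamma e_i/R$, where $E$ is the incidence matrix of the tree without the column of the root. Take $Z$ from (T1) and $\Phi$ from (T4), with $\xi$ a sufficiently small multiple of $\delta/\log^2n$. One application of $Z$ per row of $\Phi$ gives the matrix $\Phi EZ/R$. Its $i$-th column is the exact sketch of $EZe_i/R$, which differs from $d_i$ by an arbitrarily small inverse power of $n$.

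Decoding the columns gives vectors $\hat d_i$ with $O(\delta^{-2}\log^4n)$ nonzero entries. By the choice of $\xi$, the error $\|\hat d_i-d_i\|_\infty$ is at most $\delta$ divided by the depth of the tree.

Let $\hat g_i(k)$ be the sum of $\hat d_i$ along the path from $k$ to the root. The same sum of $d_i$ equals $\Gamma_{ik}/R$, so the error is at most $\delta$. Finally, order $T$ by depth-first search. The descendants of any node then form an interval, so each nonzero entry of $\hat d_i$ creates at most two breakpoints. □

### 3.3. The algorithm

Let $A$ be a grounded Laplacian, let $0\le c_i\le n^{O(1)}$, and let $t_1,\dots,t_n$ be positive and polynomially bounded. We wish to approximate all the numbers
$$C_k=\min\{\tfrac12u^\top Au+c^\top u:\ u\ge0,\ u_k=t_k\}.\tag{7}$$
We may suppose that $1/\varepsilon$ is an integer and is at least 4.

First divide the indices into $O(\log n)$ groups in which $\tau/2\le t_k\le\tau$. Dividing $u$, $c$ and $t$ by $\tau$ divides $C_k$ by $\tau^2$. We may therefore treat one group with $\frac12\le t_k\le1$. Set
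$$H=A+(\varepsilon+\varepsilon^{-1})\operatorname{diag}(c),\qquad\Gamma=H^{-1},\qquad\mu=H\mathbf 1,$$
$$\pi_j=\frac{c_j}{\varepsilon\mu_j}\le q:=\frac1{1+\varepsilon^2}.$$
Using (T1), divide the group into $O(\log n)$ classes $T$, each with a number $R$ such that $R/4\le\Gamma_{kk}\le R$ on $T$.

Algorithm 1 treats one class. Each node $i$ stores a function $v_i$ on $T$, whose value at $k$ approximates the $i$-th component of a solution with source $k$.

The operation Round scans a function from left to right. It holds the first value until the function differs from it by more than $\delta$, then holds the new value, and so on. It changes the function by at most $\delta$ and does not increase its total variation $V$. Its output has at most $1+V/\delta$ pieces.

**Algorithm 1: Simultaneous iteration on step functions**

1. Set $\delta=\varepsilon^5$. Order $T$ and compute $\hat g_1,\dots,\hat g_n$ by Lemma 3.1.
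2. Sample $N=\Theta(\varepsilon^{-4}\delta^{-2}\log n)$ independent spanning trees of the network of $H$. Let $\omega_1,\dots,\omega_N$ be the associated maps.
3. For each $x\in\{\varepsilon^3,2\varepsilon^3,\dots,4\}$:
   - Set $v_i=0$ for all $i$.
   - Repeat $\lceil2\varepsilon^{-2}\ln(8\varepsilon^{-5})\rceil$ times, simultaneously for all $i$:
$$v_i\leftarrow\operatorname{Round}\Big(x\hat g_i+\frac1N\sum_{p=1}^N\pi_{\omega_p(i)}\big(v_{\omega_p(i)}-\varepsilon\big)_+\Big).$$
   - Record $\widehat U_k(x)=v_k(k)$ for each $k\in T$.
4. Return $\widehat C_k=\dfrac{\varepsilon^3}R\displaystyle\sum_x\big(t_k-\widehat U_k(x)\big)_+$ for each $k\in T$.

**Theorem 3.2.** *For polynomially bounded data, all $n$ values (7) can be approximated within a factor $1\pm\varepsilon$, with high probability, in total time $\tilde O(m)\,\varepsilon^{-O(1)}$.*

**Proof.** It suffices to show that Algorithm 1 has this running time and relative error $O(\varepsilon)$.

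*Smoothing.* Let $\eta(z)=(z^2-(z-\varepsilon)_+^2)/(2\varepsilon)$. This convex function satisfies $\eta(z)\ge(z-\varepsilon)_+$ everywhere and $\eta(z)\le z$ for $z\ge0$. Define
$$\widetilde J(u)=\tfrac12u^\top Au+\sum_ic_i\Big(\frac\varepsilon2u_i^2+\eta(u_i)\Big),\qquad \widetilde C_k(t)=\min_{u_k=t}\widetilde J(u).$$
By truncation, the minimizer in (7) lies in $[0,1]^n$. Hence $\widetilde C_k(t_k)\le(1+\varepsilon)C_k$. Conversely, if $u$ attains $\widetilde C_k(t_k)$, then $\frac{t_k}{t_k-\varepsilon}(u-\varepsilon)_+$ is feasible in (7). This gives $C_k\le(1-2\varepsilon)^{-2}\widetilde C_k(t_k)$.

It is thus enough to approximate $\widetilde C_k(t_k)$. Since $\widetilde J(u)\ge\frac{\varepsilon^2}4u^\top Hu$ and $u^\top Hu\ge u_k^2/\Gamma_{kk}$, we have
$$\widetilde C_k(t_k)\ge\frac{\varepsilon^2}{16R}.\tag{8}$$

*A fixed-point equation.* For $x\ge0$, let $u^{k,x}$ minimize $\widetilde J(u)-xu_k/R$. Put $\Pi=\Gamma\operatorname{diag}(c)/\varepsilon$. The optimality condition is
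$$u^{k,x}=\frac xR\,\Gamma e_k+\Pi\,(u^{k,x}-\varepsilon)_+.\tag{9}$$
Here $\Pi_{ij}=\Gamma_{ij}\mu_j\pi_j\ge0$, and the row sums of $\Pi$ are at most $q$ because $\Gamma\mu=\mathbf 1$. For $x\le4$ it follows that $0\le u^{k,x}\le4/(1-q)\le8\varepsilon^{-2}$.

Let $U_k(x)=u_k^{k,x}$. The function $\widetilde C_k$ is differentiable and strongly convex, with minimum $0$ at $0$, and $U_k$ is the inverse of $R\widetilde C_k'$. Moreover, (9) gives $U_k(4)\ge1\ge t_k$. Integrating the inverse function, we obtain
$$\widetilde C_k(t_k)=\frac1R\int_0^4\big(t_k-U_k(x)\big)_+\,dx.\tag{10}$$

*Accuracy.* The update in line 3 uses the matrix
$$\widehat\Pi_{ij}=\pi_j\,|\{p:\omega_p(i)=j\}|/N,$$
whose row sums are at most $q$. For exactly distributed trees, (5) gives $\mathbb E\widehat\Pi=\Pi$. The total variation error in (T3) affects only the failure probability. By Hoeffding's inequality and a union bound, with high probability
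$$\|(\widehat\Pi-\Pi)(u^{k,x}-\varepsilon)_+\|_\infty\le\delta$$
for all $k\in T$ and all grid points $x$.

Fix $x$, and let $\mathrm{err}_\ell=\max_{i,k}|v_i(k)-u_i^{k,x}|$ after $\ell$ iterations. Rounding contributes at most $\delta$ to the next error, the functions $x\hat g_i$ contribute $4\delta$, and sampling contributes $\delta$. Comparing with (9), we get
$$\mathrm{err}_{\ell+1}\le6\delta+q\,\mathrm{err}_\ell .$$
Since $\mathrm{err}_0\le8\varepsilon^{-2}$, the final error is at most $12\delta\varepsilon^{-2}+\varepsilon^3=13\varepsilon^3$.

The integrand in (10) is monotone and lies in $[0,1]$, so replacing the integral by its Riemann sum costs at most $\varepsilon^3/R$. Thus $|\widehat C_k-\widetilde C_k(t_k)|\le53\varepsilon^3/R$. By (8), this is a relative error $O(\varepsilon)$.

*Running time.* Each $\hat g_i$ has total variation at most $V_0=O(\delta^{-2}\log^4n)$. Let $V$ be the largest total variation among the $v_i$. Neither Round nor $z\mapsto(z-\varepsilon)_+$ increases total variation, so one iteration replaces $V$ by at most $4V_0+qV$. Hence $V\le8\varepsilon^{-2}V_0$ throughout, and every $v_i$ has $\tilde O(1)\varepsilon^{-O(1)}$ pieces.

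An update adds $N+1$ such functions by sorting their breakpoints. Line 3 therefore takes time $\tilde O(n)\varepsilon^{-O(1)}$, and lines 1–2 take time $\tilde O(m)\varepsilon^{-O(1)}$. □

**Corollary 3.3.** *In a game with $\phi\rho(G)<1$ and polynomially bounded data, all potential losses $D_1,\dots,D_n$ can be approximated within $1\pm\varepsilon$, with high probability, in time $\tilde O(m)\varepsilon^{-O(1)}$.*

**Proof.** The solver for symmetric M-matrices in [1] finds in time $\tilde O(m)$ a vector $h$ with $\|Mh-\mathbf 1\|_\infty\le\frac12$. Then $\frac12\le h_i\le n^{O(1)}$, and $A=\operatorname{diag}(h)M\operatorname{diag}(h)$ is a grounded Laplacian. By (2), $D_k$ equals (7) with $c=h\circ\lambda$ and $t=a/h$.

It remains to compute $a$. The vector $x^*=(L-a)/h$ minimizes $\frac12x^\top Ax+d^\top x$ over $x\ge0$, where $d=h\circ(\alpha-ML)$. Theorem 1.1 of [9] solves such problems, for graph Laplacians and $\mathbf 1^\top d\ge0$, to relative objective error $\zeta$ in time $O(m\log^8n\log(1/\zeta))$.

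Apply it to the network of $A$, giving node $0$ a polynomially bounded coefficient $d_0\ge\|d\|_1+(A\mathbf 1)^\top x^*+1$. The optimality conditions show that $(0,x^*)$ is optimal. If a feasible point $(x_0,x)$ has objective gap $\zeta'$, expansion at the optimum gives
$$x_0+\tfrac12(x-x_0\mathbf 1-x^*)^\top A(x-x_0\mathbf 1-x^*)\le\zeta'.$$
We thus obtain $a$ and $\lambda\ge0$ to any inverse polynomial accuracy.

This accuracy suffices. Indeed, the minimum in (2) is at least $n^{-O(1)}$, and its minimizer has polynomially bounded norm. Multiplying $a_k$ by $\theta\ge1$ multiplies this minimum by a factor between $\theta$ and $\theta^2$. □

## 4. The key player problem

### 4.1. A random common shock

In the delinquency model of [19], abilities are affine in one random variable with compact support. We rescale the support to $[0,1]$ and absorb the expected punishment into $\beta$, so that
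$$\alpha(r)=\beta+r\gamma .$$
We assume $\beta\ge0$ and $\gamma>0$, with $\beta_i$, $\gamma_i$ and $1/\gamma_i$ at most $n^{O(1)}$. We also assume that $r$ has a density $f\le F$, whose distribution function can be evaluated in constant time. Define
$$B=\frac{\max_is_i(1)}{\gamma_{\min}},$$
where $s(1)$ is the vector of incentives at $r=1$. For the instances of [19, Section 5.2], we have $F=1$, and $B$ is at most twice the largest Katz–Bonacich centrality $(M^{-1}\mathbf 1)_i$.

**Theorem 4.1.** *Under these assumptions, all the expected losses $\mathbb E\Delta_k$ can be approximated within $1\pm\varepsilon$, with high probability, in time $\tilde O(m)(F\Lambda/\varepsilon)^{O(1)}$. Here one may take:*

(i) *$\Lambda=B$, in general;*

(ii) *$\Lambda=\gamma_{\max}/\gamma_{\min}$, if $\beta=0$ and $f\ge1/F$ on $[0,1]$.*

*A player with the largest estimate is a $(1-2\varepsilon)$-key player.*

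**Proof.** Fix $k$ and put $K=D_k(\alpha(1))/\gamma_{\min}$. We first show that
$$K\le2F\Lambda\,\mathbb E\Delta_k.\tag{11}$$
In case (i), (2) gives $K\le Ba_k(1)$. Since $\alpha(1)\le\alpha(r)/r$, Lemma 2.1(c) gives $\Delta_k(\alpha(r))\ge a_k(r)\ge ra_k(1)$. Finally, $f\le F$ implies $\mathbb Er\ge1/(2F)$.

In case (ii), $D_k(\alpha(r))\to0$ as $r\to0$. Lemma 2.1(b) then gives
$$D_k(\alpha(1))=\int_0^1\gamma^\top y^k(\alpha(r))\,dr\le\gamma_{\max}F\,\mathbb E\Delta_k .$$

Now take a geometric grid $r_j=(1+\delta)^{j-\ell}$, $j=0,\dots,\ell$, with $r_0\|L\|_1\le\delta K$ for all players. By (2), $\ell=O(\delta^{-1}\log(n/\delta))$ suffices. The event $r<r_0$ contributes at most $F\delta K$ to $\mathbb E\Delta_k$.

For $j<\ell$, set $p_j=\Pr[r_j\le r\le r_{j+1}]\le F\delta r_j$ and $t_j=\delta r_j\gamma_{\min}$, and define
$$Q_j=\frac{D_k(\alpha(r_j)+t_j\mathbf 1)-D_k(\alpha(r_j))}{t_j}=\frac1{t_j}\int_0^{t_j}\Delta_k(\alpha(r_j)+t\mathbf 1)\,dt .$$
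Our estimate is $\sum_jp_jQ_j$.

Write $w_j=\Delta_k(\alpha(r_j))$. Since $D_k$ is nondecreasing in $\alpha$, Lemma 2.2 gives $r_jw_j\le2K$. It also gives
$$w_{j+1}-\frac{2\delta K}{r_j}\le\Delta_k(\alpha')\le w_j+\frac{2\delta K}{r_j}\qquad\text{whenever }\alpha(r_j)\le\alpha'\le\alpha(r_{j+1}).$$
This interval contains both $Q_j$ and every value $\Delta_k(\alpha(r))$ with $r_j\le r\le r_{j+1}$. Summation by parts yields
$$\sum_{j<\ell}r_j(w_j-w_{j+1})\le r_0w_0+\sum_{0<j<\ell}(r_j-r_{j-1})w_j\le2K+2\delta\ell K .$$
Consequently,
$$\Big|\sum_jp_jQ_j-\mathbb E\Delta_k\Big|\le F\delta K+F\delta\sum_{j<\ell}r_j\Big(w_j-w_{j+1}+\frac{4\delta K}{r_j}\Big)\le F\delta K(3+6\delta\ell).$$

Compute the $2\ell$ required vectors of potential losses by Corollary 3.3, with accuracy $\delta^2$. This changes each $p_jQ_j$ by at most $2F\delta^2K$. By (11), the total relative error is $O(F^2\Lambda\delta\log(n/\delta))$. It is at most $\varepsilon$ for some $\delta$ with $1/\delta=\tilde O((F^2\Lambda/\varepsilon)^2)$. □

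**Remark 1.** If $\alpha(r)=r\mathbf 1$ and $r$ is uniform on $[0,1]$, then $\mathbb E\Delta_k=D_k(\mathbf 1)$. By Theorem 2.3, a player maximizing $\mathcal I_k$ at $r=1$ is then a $\frac12$-key player. This needs only one equilibrium and the diagonal of one inverse matrix.

### 4.2. Games without shocks

Without a density, differences of potential losses need not approximate $\Delta_k$. We use instead nested sampling, as in [13], and share each sample among all removals, as in reverse influence sampling [6]. Let $B_0=\max_is_i/\min_j\alpha_j$.

**Theorem 4.2.** *Given the equilibrium, all $\Delta_k$ can be estimated within $\pm\varepsilon\max_ia_i$, with high probability, in expected time $O(m)+\kappa(B_0,\varepsilon)\,n\log n$. The factor $\kappa$ depends only on $B_0$ and $\varepsilon$. In particular, a $(1-2\varepsilon)$-key player can be found in this time.*

**Proof.** Put $\bar a=\max_ia_i\le\max_k\Delta_k$. The matrix $W_{ij}=\phi G_{ij}a_j/s_i$ has row sums at most $1-1/B_0$. Let $\theta_i=\min\{\lambda_i/s_i,\,1-1/B_0\}$. By (1), the vector $u=y^k/a\in[0,1]^n$ solves
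$$u_k=1,\qquad u_i=\frac{((Wu)_i-\theta_i)_+}{1-\theta_i}\quad(i\ne k).\tag{12}$$
Capping $\theta_i$ changes nothing, since $(Wu)_i\le1-1/B_0$.

Let $u^\ell(k)$ be the iterates of (12) from $e_k$, which increase to $u$. Let $z_i(k)$ be the probability that the substochastic chain $W$, started at $i$, visits $k$. Induction gives $u^\ell(k)\le z(k)$. The chain is reversible with respect to the weights $a_is_i$, so
$$\sum_ia_is_iz_i(k)\le\sum_{p\ge0}\sum_ia_is_i(W^p)_{ik}\le B_0a_ks_k .$$
Hence
$$\Delta_k\le a^\top z(k)\le B_0^2\bar a.\tag{13}$$

*Truncation.* The error $w^\ell=y^k-a\circ u^\ell(k)$ is nonnegative and satisfies $w^{\ell+1}\le\phi Gw^\ell$. It is supported on the players $i\ne k$ with $y_i^k>0$. For these players,
$$\phi(Ga^k)_i=a_i^k-\alpha_i\le(1-1/B_0)a_i^k,\qquad \min_j\alpha_j\le a_i^k\le B_0\min_j\alpha_j .$$
By the symmetry of $G$, the quantity $(a^k)^\top w^\ell$ contracts by the factor $1-1/B_0$ at each step. With (13), we get $\mathbf 1^\top w^\ell\le B_0^3(1-1/B_0)^\ell\bar a$. Choose $\ell^*$ so that this is at most $\varepsilon\bar a/3$, and put $C=(2B_0)^{\ell^*}$.

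*Sampling.* Fix an integer $N\ge C$. We define sparse random vectors $X_i^\ell$, indexed by $k$, starting from $X_i^0=e_i$. Let $Z$ be a copy of $X_j^\ell$ with probability $W_{ij}$, and let $Z=0$ with the remaining probability. To generate $X_i^{\ell+1}$:

1. Draw $Z$.
2. With probability $\theta_i$, draw the mean $\bar Z$ of $\lceil N/\theta_i\rceil$ further independent copies, and subtract from $Z$ the vector $\operatorname{clip}(\bar Z)/\theta_i$. Here clip projects each entry onto $[-\theta_i,\theta_i]$.
3. Divide by $1-\theta_i$, and set entry $i$ equal to 1.

Induction gives $|X_i^\ell(k)|\le(2B_0)^\ell$ and $\mathbb E|X_i^\ell(k)|\le(2B_0)^\ell z_i(k)$.

To bound the bias, fix $i\neq k$ with $\theta_i>0$, and write $z=z_i(k)$ and $x=\mathbb EZ(k)$. Then $|x|\le Cz$ and $\operatorname{Var}\bar Z(k)\le C^2z\theta_i/N$. We claim that
$$|\mathbb E\operatorname{clip}(\bar Z(k))-\operatorname{clip}(x)|\le z\sqrt{2C^3/N}.$$
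If $\theta_i\le2Cz$, this follows from the bound on the variance. Otherwise $|x|<\theta_i/2$, and clipping changes $\bar Z(k)$ by at most $(\bar Z(k)-x)^2/(2\theta_i)$. The expectation of this quantity is at most $C^2z/(2N)$, which proves the claim.

The map $x\mapsto x-\operatorname{clip}(x)$ is 1-Lipschitz and equals $(x-\theta_i)_+$ for $x\ge0$. Since $1/(1-\theta_i)\le B_0$, induction on $\ell$ gives
$$|\mathbb EX_i^\ell(k)-u_i^\ell(k)|\le\ell B_0^\ell\sqrt{2C^3/N}\;z_i(k).$$
By (13), some $N$ depending only on $B_0$ and $\varepsilon$ makes the bias of $\sum_ia_iX_i^{\ell^*}(k)$ at most $\varepsilon\bar a/3$.

For independent $X_i^{\ell^*}$, the terms of this sum are bounded by $C\bar a$, and their total variance is at most $C^2B_0^2\bar a^2$. By Bernstein's inequality, the average of $O(C^2B_0^2\varepsilon^{-2}\log n)$ independent copies is within $\varepsilon\bar a/3$ of its mean for all $k$, with high probability.

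Each call makes at most $N+2$ recursive calls in expectation, and contributes at most one new nonzero entry. Neighbors can be sampled in constant time after $O(m)$ preprocessing. The time bound follows. □

## 5. Lower bounds

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The *Orthogonal Vectors hypothesis* states that for every $\zeta>0$ there is a constant $b$ such that no randomized algorithm solves the problem in time $O(N^{2-\zeta})$ when $d=\lceil b\log N\rceil$. It follows from the randomized Strong Exponential Time Hypothesis [22].

**Theorem 5.1.** *Assume the Orthogonal Vectors hypothesis, and let $\zeta>0$. Consider the games of Section 4.1 with uniform $r$ and equal loadings $\gamma_i$. Neither of the following tasks can be performed in randomized time $O(m^{2-\zeta})$:*

(a) *finding a $(1-n^{-5})$-key player, even when $\phi\rho(G)\le1/10$ and $B\le5$;*

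(b) *approximating all $\mathbb E\Delta_k$ within a factor $n^C$, for any fixed $C$.*

*Both statements also hold without shocks, with $B_0\le5$ in (a).*

**Proof.** Represent each vector of the first list by its set $S_k$ of zero coordinates. Pad these sets to size $d$, using $d$ extra elements. Represent each vector of the second list by its support $T_v$, which we may assume nonempty. Call $k$ *good* if $T_v\subseteq S_k$ for some $v$. An orthogonal pair exists exactly when some $k$ is good.

Create a *source* for each $k$, a *target* for each $v$, and a node for each element. Join every source and target to the elements of its set. Call this graph $G_0$, and let $m_0=O(N\log N)$ be its number of arcs. In part (b) we will attach further nodes.

All loadings equal a number $\gamma$. Sources have $\beta_k=L_k=3$, and targets have $L_v=1$. Every other node has $\beta_i=\gamma$, and a bound large enough never to be active.

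Let $a(r)$ be the profile in which sources play 3, targets play 1, and the other nodes are in equilibrium given these actions. Set
$$\beta_v=1+3\phi^2\big(|T_v|-\tfrac12\big)-\phi(Ga(0))_v .$$
We check below that $\beta_v>0$. Then $a(r)$ is the equilibrium for all $r\in[0,1]$, and $\lambda_v(r)\ge\lambda_v(0)=3\phi^2(|T_v|-\frac12)$.

Remove a source $k$. The other sources still play 3. If $k$ is not good, (1) is solved by $y_k=3$, by $y_e=3\phi$ for $e\in S_k$, and by $y_i=0$ elsewhere. Thus $\Delta_k=3+3\phi d$ for every $r$. If $T_v\subseteq S_k$, then $y_e\ge3\phi$ on $S_k$, and in addition
$$y_v\ge\big(\tfrac32\phi^2-(\lambda_v(r)-\lambda_v(0))\big)_+.\tag{14}$$

(a) Take $G=G_0$, $\gamma=1$ and $\phi=1/(10n)$. Elements play at most $2.3$. It follows that $\beta_v\ge0.77$ and $B\le5$, and that $B_0\le5$ at $r=0$.

For any removed player $j$, (1) gives $\Delta_j\le a_j+\Delta_j/10$. Hence $\Delta_j<3$ unless $j$ is a source.

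Since $\lambda_v(r)-\lambda_v(0)\le1.1r$, integrating (14) shows that a good source has $\mathbb E\Delta_k\ge3+3\phi d+\phi^4$. The same bound holds for $\Delta_k$ at $r=0$. For large $n$, if a good source exists, every $(1-n^{-5})$-key player is therefore a good source. One source can be tested for goodness in time $O(Nd)$, so the hypothesis implies (a).

(b) Fix a constant $\ell$. Let $G_1$ be a path $o_0,\dots,o_\ell$ with $100m_0$ leaves attached to $o_\ell$. Form $G$ by joining $o_0$ to all targets. Put $z=(I-\phi G_1)^{-1}e_{o_0}$, and write $z_j$ for its entry at $o_j$.

As $\phi$ increases from $0$ to $1/\rho(G_1)$, the entry $z_0$ increases from 1 to infinity. Choose $\phi$ in this range with $2\le z_0\le3$. Then
$$\frac1{2n}\le\phi\le\frac1{10\sqrt{m_0}} .$$
The equations $z_1=(z_0-1)/\phi$ and $z_{j+1}=z_j/\phi-z_{j-1}$ give
$$(2\phi)^{-\ell}\le z_\ell\le2\phi^{-\ell}.$$
Every node of $G_1$ is within distance $\ell+1$ of $o_0$. By counting walks, every entry of $(I-\phi G_1)^{-1}$ is thus at most $\phi^{-\ell-1}\|z\|_\infty=n^{O(\ell)}$. Also $dz_0/d\phi=z^\top G_1z\le n^{O(\ell)}$ on the admissible interval, so bisection finds a suitable $\phi$ with $O(\log n)$ bits.

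Eliminating $G_1$ from $M$ leaves the Schur complement $I-\phi G_0-\phi^2z_0\chi\chi^\top$, where $\chi$ is the indicator vector of the targets. It is at least $I/2$ in the positive semidefinite order, because $\rho(G_0)\le\sqrt{2m_0}$ and $N\le m_0$. Therefore $\phi\rho(G)<1$ and $\|M^{-1}\|\le n^{O(\ell)}$.

Choose $\gamma=n^{-O(\ell)}$ sufficiently small. Then $\phi(Ga(0))_v\le6\phi^2m_0+\gamma n^{O(\ell)}<1$, so $\beta_v>0$. Moreover, $\lambda_v(r)-\lambda_v(0)\le\phi^2/2$ for all $r$.

For a good source, (14) now gives $y_v\ge\phi^2$. The nodes of $G_1$ have zero slack, so (1) yields
$$\Delta_k\ge y_{o_\ell}\ge\phi^3z_\ell=\Omega\big(n^{(\ell-3)/2}\big)\qquad\text{for every }r.$$
All other sources have $\Delta_k\le4$ for large $N$. If $\ell>4C+3$, estimates within a factor $n^C$ distinguish the two cases. Since $m=O(N\log N)$, the hypothesis implies (b). □

**Remark 2.** Under the hypothesis, the running time in Theorem 4.1(i) cannot be improved to nearly linear in $m$ with a factor $\varepsilon^{-o(1)}$, by (a), or with a factor $B^{o(1)}$, by (b). The obstruction in (b) is caused by the bounds. Without them, $\Delta_k=a_k(M^{-1}\mathbf 1)_k/(M^{-1})_{kk}$, and all expected losses can be approximated in time $\tilde O(m/\varepsilon^2)$ by [1] and (T1). Part (b) concerns the whole vector of losses. We leave open whether a single approximate key player can be found in subquadratic time with no restriction on the incentives or the shock.
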